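\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cW}{\mathcal W}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{\textbf{A Short Proof of Dimension-Optimal Dynamic Regret\\ for Exp-Concave Losses}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li et al.~\cite{Li} recently determined the minimax dynamic regret for exp-concave losses. In dimension $d$, with horizon $T\gtrsim d^2$ and Euclidean path length $P_T$, it equals
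\[
d+\min\bigl\{d^{1/3}T^{1/3}P_T^{2/3},\ \sqrt{TP_T},\ T\bigr\}
\]
up to logarithmic factors, and an efficient proper learner attains it. We give a short, self-contained proof. Our learner averages $O(\log T)$ copies of Online Newton Step, restarted at dyadic periods. A rank-one correction keeps each step matrix above a floor, so the usual quadratic potential, once truncated, has a dimension-free Lipschitz constant. One induction then bounds the regret on every dyadic block, and choosing the block length gives the whole upper bound. The argument also lowers the logarithmic factors, needs no eigendecomposition, and uses one gradient per round for every path length. A single choice of parameters in the construction of Li et al.\ gives all regimes of the lower bound.
\end{abstract}

\noindent\textbf{AI Usage.} This paper was written by an AI system. Its proofs have not been machine-checked.

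\section{Introduction}\label{sec:intro}

In online convex optimization, a learner repeatedly picks a point $w_t$ in a convex set $\cW\subset\R^d$ and then pays $f_t(w_t)$ for a loss it did not know in advance. When the environment drifts, the natural benchmark is a sequence $u_1,\ldots,u_T\in\cW$. The dynamic regret and the path length~\cite{Zinkevich} are
\begin{equation}\label{eq:regret}
\Reg_T(u_{1:T})=\sum_{t=1}^T\bigl[f_t(w_t)-f_t(u_t)\bigr],
\qquad
P_T=\sum_{t=2}^T\norm{u_t-u_{t-1}}_2 .
\end{equation}
The optimal rate for convex losses is $\sqrt{T(1+P_T)}$~\cite{Ader}. Exp-concavity lowers it to about $T^{1/3}P_T^{2/3}$, at the price of a power of $d$~\cite{BW21,BW22}. That power was reduced to $d$~\cite{ZZS}, then to $d^{2/3}$~\cite{Switching,Interval}, and finally to $d^{1/3}$ by Li et al.~\cite{Li}, who also proved that $d^{1/3}$ is optimal.

Theirs is the only proof of the optimal rate that we know. Its upper bound takes thirteen lemmas. It smooths the comparator into a Gaussian, runs Gaussian learners over a grid of starting times and scales, and cuts the path into pieces of small variation. On each piece it counts good and bad nodes in a recursion tree. A separate ensemble of gradient-descent learners handles long paths.

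\begin{quote}
\textbf{Question.} \emph{Can the optimal rate be obtained directly from the standard potential of Online Newton Step (ONS)?}
\end{quote}

\paragraph{One inequality for the upper bound.}
It can. Fix the diameter, the gradient bound and the curvature, and let $L=1+\lceil\log_2T\rceil$. We show that on every dyadic block of $n$ rounds, in which the comparator travels a distance $P$, our learner has regret
\begin{equation}\label{eq:intro-block}
O\Bigl(dL+P\min\Bigl\{\sqrt{Ln},\ \frac{n}{dL}\Bigr\}\Bigr).
\end{equation}
The proof truncates the ONS potential and inducts backwards through the block (Lemma~\ref{lem:block}). Summing over blocks and optimizing $n$ gives
\begin{equation}\label{eq:intro-main}
\Reg_T(u_{1:T})=O\Bigl(dL+\min\bigl\{d^{1/3}L^{2/3}T^{1/3}P_T^{2/3},\ \sqrt{TP_T},\ T\bigr\}\Bigr).
\end{equation}
This contains Theorem~4.1 and Corollary~4.2 of~\cite{Li}; see Table~\ref{tab:comparison}. The learner queries only the gradient at its own prediction, which answers a question in Section~6 of~\cite{Li}.

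\begin{table}[t]
\centering
\caption{The two learners that attain the optimal rate for all path lengths.}
\label{tab:comparison}
\medskip
\small
\begin{tabular}{@{}lcc@{}}
\toprule
 & Li et al.~\cite{Li} & This paper (Theorem~\ref{thm:upper})\\
\midrule
Static term & $dL^2$ & $dL$\\
Coefficient of $T^{1/3}P_T^{2/3}$ & $d^{1/3}L^{4/3}$ & $d^{1/3}L^{2/3}$\\
Second-order states & $O(L^2)$ & $L$\\
Arithmetic per state, besides projection & $O(d^3)$ & $O(d^2)$\\
Gradients per round & $O(L)$; one for the curved branch & one\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{One construction for the lower bound.}
We keep the hard losses of~\cite{Li}, but choose the parameters in terms of the regret we wish to force. One calculation then covers the static, curved, square-root and linear regimes (Theorem~\ref{thm:lower}).

\paragraph{Organization.}
Section~\ref{sec:related} attributes the ingredients, and Section~\ref{sec:setup} fixes the model. Sections~\ref{sec:upper} and~\ref{sec:lower} state the upper and lower bounds, and Section~\ref{sec:discussion} concludes. Appendix~\ref{app:prelim} lists the elementary facts we use. Appendices~\ref{app:upper} and~\ref{app:lower} contain the complete proofs.

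\section{Related work}\label{sec:related}

\paragraph{Dynamic regret for curved losses.}
Baby and Wang~\cite{BW21,BW22} found the $T^{1/3}P_T^{2/3}$ rate through the optimality conditions of the best offline path. Later proofs use mixability with constrained Gaussians~\cite{ZZS,Portfolios}, or reduce to switching or interval regret~\cite{Switching,Interval}. The closest work is~\cite{Li}, and our upper bound takes two ideas from it. First, a covariance floor makes the square root of the potential Lipschitz in the comparator. Second, a learner whose potential has grown large has outperformed the comparator, and this surplus can pay for a restart. What we add is the truncation and induction that implement these ideas, and the choice of a floor determined by the restart period. The lower-bound instance, including the use of fewer coordinates for longer paths, is also from~\cite{Li}.

\paragraph{Second-order updates with forgetting.}
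ONS and its log-determinant analysis are due to Hazan, Agarwal and Kale~\cite{HAK}. Running all base learners on quadratic surrogates built from one gradient follows MetaGrad~\cite{MetaGrad}. Moroshko, Vaits and Crammer~\cite{MVC} analyze covariance resets and Kalman-type updates for regression under drift. Our rank-one correction is the anti-windup rule of Stenlund and Gustafsson~\cite{SG,EM} from recursive parameter estimation, with a multiple of the identity as its target matrix. Here it replaces the eigenvalue clipping of~\cite{Li}.

\paragraph{Restarts and aggregation.}
Aggregating restarted learners is the standard route to adaptive regret~\cite{HS}, and our dyadic schedule is that of Daniely, Gonen and Shalev-Shwartz~\cite{DGS}. The weights combine the Prod update~\cite{Prod,GSE} with fixed share~\cite{HW}. We prove every property of these tools that we need.

\section{Problem setup}\label{sec:setup}

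The learner knows $\cW$, $T$, and the constants $D,G,\eta>0$ below. It knows nothing about the comparator. It is \emph{proper} if every $w_t$ lies in $\cW$. We write $\norm{\cdot}$ for the Euclidean norm and $\norm{v}_A^2=v^\top Av$. Logarithms without a base are natural. Our two assumptions are those of~\cite{Li}.

\begin{assumption}[Domain and losses]\label{ass:model}
The domain $\cW\subset\R^d$ is a nonempty compact convex set of diameter at most $D$. Each $f_t$ is differentiable, and on $\cW$ the function $e^{-\eta f_t}$ is concave and $\norm{\nabla f_t}\le G$.
\end{assumption}

\begin{assumption}[Projection oracle]\label{ass:oracle}
Given $A\succ0$ and $y\in\R^d$, the point $\Pi_A(y)=\arg\min_{w\in\cW}\norm{w-y}_A$ can be computed with $\mathsf C_{\rm proj}(d)$ arithmetic operations.
\end{assumption}

Throughout, we put
\[
\lambda=\min\Bigl\{\frac\eta4,\frac1{8GD}\Bigr\},
\qquad
L=1+\lceil\log_2T\rceil,
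\qquad
b=dL .
\]

\section{Algorithm and upper bounds}\label{sec:upper}

\subsection{Normalization and surrogate}\label{sec:normalize}

Replace $\cW$ by $\lambda G\cW$ and $f_t$ by $v\mapsto\lambda f_t(v/(\lambda G))$. This multiplies regret by $\lambda$ and distances by $\lambda G$. Next, extend the horizon to $2^{L-1}<2T$ by appending zero losses and holding the comparator still. We may therefore describe and analyze the learner under the normalization
\begin{equation}\label{eq:normal}
G=1,\qquad D\le\tfrac18,\qquad \eta\ge4,\qquad T=2^{L-1}.
\end{equation}
With $g_t=\nabla f_t(w_t)$, define
\[
z_t(v)=\ip{g_t}{v-w_t},
\qquad
\ell_t(v)=z_t(v)+z_t(v)^2 .
\]
Note that $|z_t|\le1/8$ on $\cW$. The regret in round $t$ is at most $-\ell_t(u_t)$ (Lemma~\ref{lem:surrogate}).

\subsection{Restarted Newton steps with a floor}

Algorithm~\ref{alg:main} keeps $L$ copies of ONS, indexed by $k=0,\ldots,L-1$. Copy $k$ holds a point $x_t^k\in\cW$, a step matrix $\Sigma_t^k$ and a weight $p_t^k$. Its point and matrix are reset every $2^k$ rounds, and we call each such stretch a \emph{run}. The second term in line~\ref{line:floor} keeps $\Sigma_t^k$ above the floor $\eps_kI$, where
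\[
\eps_k=b\,2^{-k}.
\]
Without that term, each run would be ordinary ONS on the losses $\ell_t$.

\begin{algorithm}[ht]
\caption{Restarted ONS with a floor, under the normalization \eqref{eq:normal}}
\label{alg:main}
\begin{algorithmic}[1]
\State Fix $w_0\in\cW$ and set $p_1^k=1/L$ for all $k$
\For{$t=1,\ldots,T$}
  \State For each $k$ such that $2^k$ divides $t-1$, reset $(x_t^k,\Sigma_t^k)=(w_0,bI)$
  \State Play $w_t=\sum_kp_t^kx_t^k$ and observe $g_t=\nabla f_t(w_t)$
  \For{$k=0,\ldots,L-1$}
    \State $A=(\Sigma_t^k)^{-1}+g_tg_t^\top$
    \State $x_{t+1}^k=\Pi_A\bigl(x_t^k-(\tfrac12+z_t(x_t^k))A^{-1}g_t\bigr)$
    \State $\Sigma_{t+1}^k=A^{-1}+\dfrac{\eps_k^2}{1+\eps_k\norm{g_t}^2}\,g_tg_t^\top$\label{line:floor}
    \State $p_{t+1}^k=\dfrac{T}{T+1}\,p_t^k\bigl(1-z_t(x_t^k)\bigr)+\dfrac1{(T+1)L}$\label{line:weights}
  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

The choice of $w_t$ gives $\sum_kp_t^kz_t(x_t^k)=0$. By induction, the weights are positive and sum to one, so $w_t\in\cW$.

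\subsection{Regret and computational guarantees}

\begin{theorem}[Upper bound for every path]\label{thm:upper}
Under Assumptions~\ref{ass:model} and~\ref{ass:oracle}, run Algorithm~\ref{alg:main} after the normalization of Section~\ref{sec:normalize}. The resulting learner is proper. In the original units, it satisfies, for all $u_{1:T}\in\cW^T$ simultaneously,
\begin{equation}\label{eq:upper}
\Reg_T(u_{1:T})\le\frac{4dL}{\lambda}
+\min\Bigl\{16\Bigl(\frac{G^2dL^2\,TP_T^2}{\lambda}\Bigr)^{1/3},\ 12\,G\sqrt{DTP_T},\ GDT\Bigr\}.
\end{equation}
Each round takes one gradient and $O((d^2+\mathsf C_{\rm proj}(d))L)$ arithmetic operations. The memory is $O(d^2L)$ real numbers.
\end{theorem}

The dependence on $D,G,\eta$ is the same as in the parameter-explicit statements of~\cite[Appendix~B]{Li}, where $\gamma=2\lambda$. Their bound with a minimum over smoothing scales also follows from \eqref{eq:upper}: apply $X+Y\ge X^{2/3}Y^{1/3}$ to its movement term $X$ and its smoothing term $Y$.

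\subsection{Why truncation suffices}

Against a fixed comparator, a run costs $O(b)$. The floor adds only $\eps_k$ per round, hence $b$ per run. Against a moving comparator, we must also pay for changes in the potential $q_t(u)=\norm{u-x_t}^2_{\Sigma_t^{-1}}$.

In a run of length at most $n$, the floor makes $\sqrt{q_t}$ Lipschitz with constant $\sqrt{n/b}$. Truncating $q_t$ at the level $M=4bL$ therefore gives a function with Lipschitz constant
\[
2\sqrt M\cdot\sqrt{n/b}=4\sqrt{Ln}.
\]
The dimension has cancelled. The analysis follows a run until it ends or its potential reaches $M$. In the second case the telescoping sum ends with the term $-M$. This pays for the at most $L$ fresh runs that cover the rest of the block.

The total regret is thus $O(bT/n+P_T\sqrt{Ln})$. Only the first term is proportional to $d$, so balancing gives $d^{1/3}$. The same potential is also $2Dn/b$-Lipschitz, simply because $\cW$ is bounded, and this gives the $\sqrt{TP_T}$ branch.

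Since movement is charged linearly, the path need not be partitioned by its variation. Since the period determines the floor, no second grid is needed. Since both Lipschitz bounds hold for the same learner, there is no outer ensemble.

\section{Lower bounds and minimax optimality}\label{sec:lower}

\subsection{A matching lower bound}

Following~\cite{Li}, take the ball $\cW_d=\{w\in\R^d:\norm w\le1/2\}$ and the losses
\begin{equation}\label{eq:hard}
f_{j,y}(w)=\tfrac12(w_j-y)^2,\qquad j\in\{1,\ldots,d\},\quad y\in\{-1,1\}.
\end{equation}
On this ball $|w_j-y|\le3/2$, and $x\mapsto e^{-\eta x^2/2}$ is concave where $\eta x^2\le1$. So Assumption~\ref{ass:model} holds with $D=1$, $G=3/2$ and $\eta=4/9$.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $T\ge d^2$ and $P\ge0$. For every possibly randomized learner on $\cW_d$, even one that sees each loss in full after playing, there are losses of the form \eqref{eq:hard} and a path in $\cW_d$ with $P_T\le P$ such that
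\[
\E\Reg_T(u_{1:T})\ge\frac1{256}\Bigl[d+\min\bigl\{d^{1/3}T^{1/3}P^{2/3},\ \sqrt{TP},\ T\bigr\}\Bigr].
\]
\end{theorem}

\paragraph{Choosing the parameters.}
To force regret of order $\rho$, we hide about $\rho$ independent signs and spend about $T/\rho$ rounds on each. The signal is weak enough that each sign costs the learner a constant. It then remains to check that the comparator fits in the ball and within the path budget.

\subsection{The minimax frontier}

\begin{corollary}[Minimax rate]\label{cor:minimax}
Let $D=1$, $G=3/2$, $\eta=4/9$ and $T\ge d^2$. In the worst case over domains and losses satisfying Assumption~\ref{ass:model}, the minimax dynamic regret of proper learners with path budget $P$ is within a factor $O(L)$ of
\[
d+\min\bigl\{d^{1/3}T^{1/3}P^{2/3},\ \sqrt{TP},\ T\bigr\}.
\]
Under Assumption~\ref{ass:oracle}, this rate is attained in total time $O(TL(d^2+\mathsf C_{\rm proj}(d)))$.
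\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:upper}, in which now $\lambda=1/12$, with Theorem~\ref{thm:lower}.
\end{proof}

\section{Discussion and conclusion}\label{sec:discussion}

The factor $d^{1/3}$ comes from the block inequality \eqref{eq:intro-block}: the dimension is paid once per block, and movement within a block has a dimension-free price. Proving this requires only the ONS potential, a floor on the step matrix, and dyadic restarts.

Like the main theorems of~\cite{Li}, our statements assume exact arithmetic and a known horizon. We have not revisited the finite-precision and anytime variants in their appendix. We also do not know whether the factor $L^{2/3}$ in the curved term can be removed.

\appendix

\section{Preliminaries}\label{app:prelim}

We use four standard facts.
\begin{enumerate}
\item[(F1)] If $|y|\le1/2$, then $y+y^2/4\le-\log(1-y)\le y+y^2$.
\item[(F2)] If $B\succ0$, then $\det(B+\kappa gg^\top)=(1+\kappa g^\top B^{-1}g)\det B$ for every real $\kappa$, and
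\[
(B+gg^\top)^{-1}=B^{-1}-\frac{B^{-1}gg^\top B^{-1}}{1+g^\top B^{-1}g}.
\]
Inversion reverses the order $\preceq$ on positive definite matrices.
\item[(F3)] If $u\in\cW$, then $\norm{u-\Pi_A(y)}_A\le\norm{u-y}_A$.
\item[(F4)] Pinsker's inequality: probability vectors $\pi,\pi'$ satisfy
\[
1-\sum_y\min\{\pi(y),\pi'(y)\}\le\sqrt{\mathrm{KL}(\pi\|\pi')/2}.
\]
\end{enumerate}

\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}

\subsection{Useful lemmas}

All four lemmas assume the normalization \eqref{eq:normal}. The first two are standard, and they reduce the regret of the learner to the surrogate regret of any one copy.

\begin{lemma}[Surrogate]\label{lem:surrogate}
For every $u\in\cW$, we have $f_t(w_t)-f_t(u)\le-\ell_t(u)$.
\end{lemma}

\begin{proof}
Since $\eta\ge4$, the function $e^{-4f_t}=(e^{-\eta f_t})^{4/\eta}$ is concave. It lies below its tangent at $w_t$, so $e^{-4(f_t(u)-f_t(w_t))}\le1-4z_t(u)$. Take logarithms and apply the first inequality of (F1) with $y=4z_t(u)$.
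\end{proof}

\begin{lemma}[Weights]\label{lem:weights}
For every $k$ and all $1\le a<s\le T+1$, we have $-\sum_{t=a}^{s-1}\ell_t(x_t^k)\le2b$.
\end{lemma}

\begin{proof}
By (F1) and line~\ref{line:weights} of the algorithm,
\[
-\ell_t(x_t^k)\le\log\bigl(1-z_t(x_t^k)\bigr)\le\log\frac{p_{t+1}^k}{p_t^k}+\frac1T .
\]
Every weight lies between $1/((T+1)L)$ and $1$. The sum is therefore at most $\log(T+1)+\log L+1\le2L\le2b$.
\end{proof}

The next lemma is the usual ONS calculation, with the rank-one correction included. Fix a run of copy $k$ that starts in round $a$, and drop the index $k$. For $a\le t\le a+2^k$, put
\[
q_t(u)=\norm{u-x_t}^2_{\Sigma_t^{-1}} .
\]
At $t=a+2^k$, the pair $(x_t,\Sigma_t)$ denotes the output of the run's last update, before it is reset.

\begin{lemma}[One run]\label{lem:run}
We have $\Sigma_t\succeq\eps I$ for $a\le t\le a+2^k$. Moreover, for $a<s\le a+2^k$ and any points $u_t\in\cW$,
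\[
\sum_{t=a}^{s-1}\bigl[\ell_t(x_t)-\ell_t(u_t)\bigr]
\le2b-1+\sum_{t=a}^{s-1}\bigl[q_t(u_t)-q_{t+1}(u_t)\bigr].
\]
\end{lemma}

\begin{proof}
In round $t$, write $g=g_t$ and $\kappa=\eps^2/(1+\eps\norm g^2)$. Thus $A=\Sigma_t^{-1}+gg^\top$ and $\Sigma_{t+1}=A^{-1}+\kappa gg^\top$.

\emph{The floor.} Initially $\Sigma_a=bI\succeq\eps I$. If $\Sigma_t\succeq\eps I$, then
\begin{equation}\label{eq:A}
A\preceq\eps^{-1}I+gg^\top .
\end{equation}
Inverting with (F2) gives $A^{-1}\succeq\eps I-\kappa gg^\top$, that is, $\Sigma_{t+1}\succeq\eps I$.

\emph{One step.} Let $c=\frac12+z_t(x_t)\in[0,1]$ and $y=x_t-cA^{-1}g$. For $u\in\cW$, completing the square gives
\[
\ell_t(u)-\ell_t(x_t)+q_t(u)
=2c\ip g{u-x_t}+\norm{u-x_t}_A^2
=\norm{u-y}_A^2-c^2g^\top A^{-1}g .
\]
By (F3) and $\Sigma_{t+1}^{-1}\preceq A$, we have $\norm{u-y}_A^2\ge\norm{u-x_{t+1}}_A^2\ge q_{t+1}(u)$. Hence
\begin{equation}\label{eq:step}
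\ell_t(x_t)-\ell_t(u)\le q_t(u)-q_{t+1}(u)+g^\top A^{-1}g .
\end{equation}

\emph{The last term.} By (F2) and \eqref{eq:A},
\[
\frac1{\det(A\Sigma_t)}=1-g^\top A^{-1}g,
\qquad
\det(A\Sigma_{t+1})=1+\kappa g^\top Ag\le1+\eps\norm g^2\le1+\eps .
\]
Multiply these relations, take logarithms, and use $\log(1+x)\le x$ to obtain
\[
g^\top A^{-1}g\le\log\det\Sigma_t-\log\det\Sigma_{t+1}+\eps .
\]
Over $a\le t<s$, the right side sums to at most
\[
d\log(b/\eps)+2^k\eps=dk\log2+b\le d(L-1)+b\le2b-1 .
\]
Summing \eqref{eq:step} with $u=u_t$ finishes the proof.
\end{proof}

We now let the comparator move. Fix a path, set $u_{T+1}=u_T$, and write $\Delta_t=\norm{u_{t+1}-u_t}$.

\begin{lemma}[One dyadic block]\label{lem:block}
Let $n\le T$ be a power of two, and let $r\le T$ be a round such that $n$ divides $r-1$. Then
\[
\sum_{t=r}^{r+n-1}\bigl[f_t(w_t)-f_t(u_t)\bigr]\le4b+\mu_n\sum_{t=r}^{r+n-1}\Delta_t,
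\qquad
\mu_n=\min\Bigl\{4\sqrt{Ln},\ \frac{2Dn}{b}\Bigr\}.
\]
\end{lemma}

\begin{proof}
For $r\le a\le r+n$, let $\beta(a)\le L$ be the number of ones in the binary expansion of $r+n-a$. We prove by downward induction on $a$ that
\[
R(a):=\sum_{t=a}^{r+n-1}\bigl[f_t(w_t)-f_t(u_t)-\mu_n\Delta_t\bigr]\le4b\,\beta(a).
\]
The case $a=r+n$ is trivial. The case $a=r$ is the lemma, because $\beta(r)=1$.

Let $a<r+n$, and let $2^k$ be the largest power of two dividing $r+n-a$. Then $2^k\le n$, so $2^k$ divides $r+n-1$ and hence $a-1$. Thus copy $k$ starts a run in round $a$, and this run stays inside the block. Let $q_t$ be its potential, and put
\[
M=4bL,\qquad\phi_t=\min\{q_t,M\}.
\]
Lemma~\ref{lem:run} gives $\Sigma_t^{-1}\preceq(n/b)I$. So on $\cW$, the function $\sqrt{\phi_t}$ is $\sqrt{n/b}$-Lipschitz and is bounded by $\min\{\sqrt M,D\sqrt{n/b}\}$. Its square $\phi_t$ is therefore $\mu_n$-Lipschitz on $\cW$.

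Let $s$ be the first index in $\{a+1,\ldots,a+2^k\}$ with $q_s(u_s)\ge M$, or $s=a+2^k$ if there is none. Since $q_a(u_a)\le D^2/b\le1$, we have $q_t(u_t)=\phi_t(u_t)$ for all $a\le t<s$. For these $t$,
\[
q_t(u_t)-q_{t+1}(u_t)
\le\phi_t(u_t)-\phi_{t+1}(u_t)
\le\phi_t(u_t)-\phi_{t+1}(u_{t+1})+\mu_n\Delta_t .
\]
By Lemma~\ref{lem:surrogate}, $f_t(w_t)-f_t(u_t)\le-\ell_t(x_t^k)+[\ell_t(x_t^k)-\ell_t(u_t)]$. Sum over $a\le t<s$, apply Lemmas~\ref{lem:weights} and~\ref{lem:run}, and telescope:
\[
R(a)-R(s)\le2b+(2b-1)+\phi_a(u_a)-\phi_s(u_s)\le4b-\phi_s(u_s).
\]
The induction hypothesis now gives
\[
R(a)\le4b\bigl(1+\beta(s)\bigr)-\phi_s(u_s).
\]
If $s=a+2^k$, then $1+\beta(s)=\beta(a)$, and the claim follows from $\phi_s\ge0$. Otherwise $\phi_s(u_s)=M\ge4b\,\beta(s)$, so $R(a)\le4b\le4b\,\beta(a)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
First assume \eqref{eq:normal}. For every power of two $n\le T$, summing Lemma~\ref{lem:block} over the $T/n$ blocks gives
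\[
\Reg_T(u_{1:T})\le\frac{4bT}{n}+\mu_nP_T .
\]
If $P_T=0$, take $n=T$. Otherwise, given a real $\nu\ge1$, let $n$ be the largest power of two not exceeding $\min\{\nu,T\}$. Either $n=T$ or $n>\nu/2$, so
\[
\Reg_T(u_{1:T})\le4b+\frac{8bT}{\nu}+P_T\min\Bigl\{4\sqrt{L\nu},\ \frac{2D\nu}{b}\Bigr\}.
\]
Apply this with $\nu=(bT/(P_T\sqrt L))^{2/3}$ and with $\nu=2b\sqrt{T/(DP_T)}$. Both values are at least one, since $P_T\le DT$, $D\le1$ and $b\ge L\ge1$. The result is
\[
\Reg_T(u_{1:T})\le4b+\min\bigl\{12(bLTP_T^2)^{1/3},\ 8\sqrt{DTP_T}\bigr\}.
\]
To return to the original units, replace $T$ by $2T$, multiply $D$ and $P_T$ by $\lambda G$, and divide the bound by $\lambda$. As $12\cdot2^{1/3}\le16$ and $8\sqrt2\le12$, this gives the first two branches of \eqref{eq:upper}. The third holds because each round contributes at most $GD$.

For the cost, let each copy store both $\Sigma$ and $\Sigma^{-1}$. A round makes two rank-one changes, and (F2) updates the corresponding inverses in $O(d^2)$ operations. Each of the $L$ copies calls the oracle once, and all copies share the gradient $g_t$.
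\end{proof}

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

\subsection{A useful lemma}

The following is Le Cam's two-point argument, as also used in~\cite{Li}.

\begin{lemma}[One hidden sign]\label{lem:sign}
Let $\theta=1/(4\sqrt n)$ for an integer $n\ge1$, and let $S$ be a uniform random sign. Given $S$, draw a fixed number, at most $n$, of independent labels in $\{-1,1\}$ with mean $\theta S$. Then every real function $X$ of the labels satisfies $\E(X-\theta S)^2\ge\theta^2/2$.
\end{lemma}

\begin{proof}
Let $\pi_\pm$ be the law of the labels given $S=\pm1$. Then
\[
\mathrm{KL}(\pi_+\|\pi_-)\le n\theta\log\frac{1+\theta}{1-\theta}\le4n\theta^2=\frac14 .
\]
Using $(X-\theta)^2+(X+\theta)^2\ge2\theta^2$ and then (F4), we get
\[
\E(X-\theta S)^2\ge\theta^2\sum_y\min\{\pi_+(y),\pi_-(y)\}\ge\theta^2/2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

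\begin{proof}
Let $\rho=\max\{d,\min\{(dTP^2)^{1/3},\sqrt{TP},T\}\}$, so that $d\le\rho\le T$. It suffices to force expected regret $\rho/128$. Put
\[
n=\lfloor T/\rho\rfloor,\qquad
m=\min\{d,n\},\qquad
J=\lfloor\rho/m\rfloor,\qquad
\theta=\frac1{4\sqrt n}.
\]
Both floors are at least one. Hence $n\ge T/(2\rho)$ and $Jm\ge\rho/2$, while $Jmn\le T$.

\emph{The instance.} Divide the first $Jmn$ rounds into $J$ blocks of length $mn$. In block $i$, the comparator is $\theta(S_{i,1},\ldots,S_{i,m},0,\ldots,0)$, where all signs are independent and uniform. Its norm is $\theta\sqrt m\le1/4$. The block devotes $n$ rounds to each coordinate $j\le m$. Each such round has the loss $f_{j,Y}$, with a fresh label $Y\in\{-1,1\}$ of mean $\theta S_{i,j}$. Any remaining rounds keep the last comparator and use coordinate $1$ in the same way.

\emph{The path length.} If $\rho=d$, then $T\ge d^2$ gives $m=d$ and $J=1$, so the comparator never moves. Otherwise $\rho^3\le dTP^2$ and $\rho^2\le TP$. Together with $n\ge T/(2\rho)$, these give $P^2dn\ge\rho^2/2$ and $P^2n^2\ge\rho^2/4$. Thus $P\sqrt{mn}\ge\rho/2$, and
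\[
P_T\le J\cdot2\theta\sqrt m\le\frac{\rho}{2\sqrt{mn}}\le P .
\]

\emph{The regret.} A round that uses the sign $S_{i,j}$ has expected regret $\frac12\E(w_{t,j}-\theta S_{i,j})^2\ge0$. For $t\le Jmn$, condition on the learner's randomness and on the earlier labels belonging to other signs. These are independent of $S_{i,j}$ and its labels. After conditioning, $w_{t,j}$ is a function of fewer than $n$ labels of $S_{i,j}$. By Lemma~\ref{lem:sign}, the round contributes at least $\theta^2/4=1/(64n)$. The expected total is therefore at least $Jm/64\ge\rho/128$. Some realization of the signs and labels gives at least this much regret, in expectation over the learner's randomness alone.
\end{proof}

\end{document}
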